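# Power Control in Massive MIMO with Rounded User Counts: A Sharp Threshold on the Quantization Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power control policy of Assaad, Hajri, Bonald and Ephremides maximizes the sum of the log-SINRs, weighted by the reported numbers of users. This paper asks how accurate the reports should be. We consider a fixed finite network with $M$ antennas per base station, conjugate beamforming, pilot contamination, Poisson arrivals and exponential file sizes. With exact counts, a shared pilot is unstable once each of its locations carries a load above a constant independent of $M$. If the counts are rounded down to sufficiently coarse, staggered geometric grids, the same policy supports a load of $\log_2M-O(1)$ on every pilot, which is optimal up to an additive constant. For a pilot shared by $n\ge3$ locations, the required ratio between consecutive levels has a sharp threshold $\beta_n$, with $\beta_3=2+\sqrt5$. Below it, rounding down to any grids leads to instability at constant load. When each pilot has at most two locations, a relative step $\delta\in[1/M,1]$ supports $\log_2(M\delta)-O(1)$. No reports of that accuracy do better by more than a constant on a pair whose two loads both exceed a constant. In this range, each extra bit of precision costs one bit of throughput.

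## I. Introduction

Under conjugate beamforming and uncorrelated fading, users who share a pilot cannot all benefit from a large antenna array at the same time [2]. Spatial correlation and multicell processing can remove this limit [3], but we keep the basic model. In that model, Assaad et al. [1] let users arrive and depart, and allocate power by maximizing $\sum_k X_k\log\gamma_k$, where $X_k$ is the number of users at location $k$ and $\gamma_k$ is their SINR. In the distributed version, all base stations solve this problem with the same quantized and outdated counts.

Earlier work treats such errors as a perturbation to be tolerated. Bounded errors are considered in [1]. Lan et al. [4] show that small utility gaps and bounded delays preserve stability, and guarantee part of the stability region otherwise. Shneer and Stolyar [5] prove stability inside a possibly non-convex rate region for increasing weight functions whose consecutive values have ratio tending to one. None of these guarantees goes beyond the region achievable with fixed powers. It is also known that, for non-convex regions, stability depends on the utility and may fall short of what time sharing achieves [6], [7].

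We ask whether the quantizer can itself produce the missing time sharing, and how coarse it must be to do so. To our knowledge this question has not been studied. Let $n$ be the number of locations sharing a pilot. The answers are as follows.

- For $n\ge3$, when each count is rounded down separately, the load that all $n$ locations can carry jumps from a constant to order $\log M$ at an explicit step $\beta_n$. Above $\beta_n$, staggered grids are optimal up to an additive constant (Theorem 8).
- A grid common to all the locations never helps. If the counts may be encoded jointly, the threshold for $n\ge3$ drops from $\beta_n\sim2^n$ to $n-1$ (Theorem 9).
- For $n=2$ the transition is gradual, and we determine it up to an additive constant when both loads exceed a constant (Theorem 10).

The order $\log M$ is that of ordinary time sharing within a pilot. What is new is that rounding alone makes the convex program attain it, and the exact coarseness at which this happens. The results also show that the stability theorems of [1] must be restricted (Corollary 11).

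Section II gives the model. Section III analyzes the optimal powers and states two stability criteria, whose proofs are in the Appendix. Section IV contains the main theorems, Section V an explicit example, and Section VI the conclusion.

## II. System Model

### A. Physical layer and pilot contamination

There are finitely many locations. Location $k$ is served by base station $l_k$, and base station $l$ has power budget $P_l>0$. The locations are partitioned according to their pilot. We identify a pilot with its set of locations $I$, and write $I(k)$ for the pilot of $k$. With $m=M-1\ge1$, the SINR of [1] is

$$\gamma_k=\frac{m\,a_{kk}p_k}{d_k},\qquad d_k=\nu_k+m\sum_{j\in I(k)\setminus k}a_{kj}p_j,\qquad \nu_k=1+\sum_j\theta_{kj}p_j .$$

Here $\theta_{kj}=g_{k,l_j}$ is a path gain and $a_{kj}=\tau\rho\,g_{k,l_j}^2/(1+\tau\rho\sum_{i\in I(j)}g_{i,l_j})$, where $\tau$ is the pilot length and $\rho$ the pilot SNR. We only use that $\theta_{kj}$ and $a_{kj}$ are positive and independent of $M$. The rate of location $k$ is $R_k=\log(1+\gamma_k)$, with logarithms in base 2.

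For a vector $x\ge0$ we write $x_J=\sum_{k\in J}x_k$ and $|x|=\sum_kx_k$. The letters $c,C$ denote positive constants that may change from line to line. They depend on the gains, budgets and pilot assignment, and in Theorems 8 and 9 on the stated values of $\beta$. They never depend on $M$, the arrival rates or the reporting period. In particular $1\le\nu_k\le C$.

### B. Flow model

Users arrive at location $k$ as a Poisson process of rate $\lambda_k$, with exponential files of mean one. While $X_k(t)>0$, departures occur at rate $R_k$.

**Definition 1.** The network is *stable* if $\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|X(t)|\,dt<\infty$ from every initial state. A pilot $I$ *collapses* if, from every initial state, $\liminf_{t\to\infty}X_k(t)/t>0$ almost surely for all $k\in I$.

### C. Reports

A *reporting rule* maps a state $x$ to weights $w(x)\ge0$. Locations of zero weight get no power. The other powers solve

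$$\max_p\ \sum_{k:\,w_k>0}w_k\ln\gamma_k\quad\text{s.t.}\quad\sum_{k:\,l_k=l}p_k\le P_l\ \ \forall l.\tag{1}$$

We write $R(x)$ for the resulting rates. Time is divided into slots of length $D>0$. The weights either follow the state instantaneously, or are computed at the start of each slot and held during it, as in Algorithm 3 of [1]. All results hold in both cases and for every $D$.

**Definition 2.** The *distortion* of a rule on pilot $I$ is the upper limit of $\max_{j,k\in I}\frac{w_j(x)/x_j}{w_k(x)/x_k}$ as $\min_{k\in I}x_k\to\infty$. A *codebook* is an unbounded, locally finite subset of $(0,\infty)$. Its quantizer $q(x)$ is the largest codeword not exceeding $x$, or $0$ if there is none. Its *step* is $\limsup_{x\to\infty}x/q(x)$. Location $k$ *uses* a codebook if $w_k=q_k(x_k)$.

Codebooks of step at most $\beta$ give distortion at most $\beta$. Exact counts, and counts with bounded errors, have distortion 1.

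A pilot with locations $k=1,\dots,n$ is *staggered with step* $\beta>1$ if location $k$ uses the codebook $\{\beta^{\,j+k/n}:j\in\mathbb Z\}$. Its nonzero weights are then distinct powers of $\beta^{1/n}$, and $x_k/\beta\le w_k\le x_k$.

**Proposition 3.** Under any power control policy, stability requires $\lambda_I\le\log m+C$ for every pilot $I$.

*Proof.* Every SINR is at most $Cm$. If $j,k\in I$ are distinct and $p_k\le p_j$, then $\gamma_k\le a_{kk}/a_{kj}$. Hence $R_I\le\log m+C$ at all times, and a larger load makes $\mathbb EX_I(t)$ grow linearly. ∎

## III. Power Allocation Framework

### A. The optimal powers

Fix $w\ne0$, and let $\mu_l\ge0$ be the multipliers of (1). Define

$$Z=\sum_k\frac{w_k}{d_k},\qquad \pi_j=\mu_{l_j}+\sum_k\frac{w_k\theta_{kj}}{d_k},\qquad f_{kj}=\frac{m\,a_{kj}p_j}{d_k}\quad(j\in I(k)\setminus k).$$

The KKT conditions and the definition of $d_k$ give

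$$w_j=\pi_jp_j+\sum_{k\in I(j)\setminus j}w_kf_{kj},\tag{2}$$

$$\sum_{j\in I(k)\setminus k}f_{kj}=1-\frac{\nu_k}{d_k}.\tag{3}$$

Summing (2) over $j$, and using (3) and complementary slackness, yields $\sum_l\mu_lP_l=Z$. Therefore

$$cZ\le\pi_j\le CZ,\qquad Z\le|w|.\tag{4}$$

Let $\sigma_k=\sum_{j\in I(k)\setminus k}w_j$, and call $\Delta_k=w_k-\sigma_k$ the *margin* of $k$. The next lemma says that the array gain goes to a location that holds a majority of the weight on its pilot. The same inequality, $w_k<\sigma_k$, governs the scalability of matrices with zero diagonal; see the appendix of Friedland and Tan [8]. We need a quantitative version that includes noise and the other pilots.

**Lemma 4.** Let $w_k>0$.

(a) If $\Delta_k<0$, then $\gamma_k\le Cw_k/|\Delta_k|$.

(b) If $\Delta_k>0$, then $p_k\ge c\Delta_k/Z$ and $d_k\le Cw_k/\Delta_k$. Hence $\gamma_k\ge c\,m\Delta_k^2/(w_kZ)$.

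(c) If $\Delta_k\ge0$ and two other locations of $I(k)$ have weight at least $w_k/4$, then $(1+\gamma_k)^3\ge c\,mw_k/Z$.

*Proof.* Let $I=I(k)$.

(a) For $j\in I\setminus k$, a term-by-term comparison gives $d_j-ma_{jk}p_k\le Cd_k$. Since $ma_{kk}p_k=\gamma_kd_k$, we obtain

$$f_{jk}\ge\frac{\gamma_k}{\gamma_k+C},\qquad d_j\le C(1+\gamma_k)d_k.\tag{5}$$

These bounds hold whatever the sign of $\Delta_k$. By (2), $w_k\ge\sigma_k\gamma_k/(\gamma_k+C)$, which proves (a).

(b) Equation (2) for $k$ can be written

$$\pi_kp_k=\Delta_k+\sum_{j\in I\setminus k}w_j(1-f_{jk}).\tag{6}$$

Summing (2) over $I\setminus k$ and using (3) gives

$$\frac{w_k\nu_k}{d_k}=\Delta_k+\sum_{i\in I\setminus k}\pi_ip_i+\sum_{\substack{i,j\in I\setminus k\\ i\ne j}}w_jf_{ji}.\tag{7}$$

All terms following $\Delta_k$ in (6) and (7) are nonnegative. Together with (4), this proves (b).

(c) Let $i$ have the largest power in $I\setminus k$, so that $d_k\le C(1+mp_i)$. Choose $j\in I\setminus\{k,i\}$ with $w_j\ge w_k/4$. Then $d_j-ma_{jk}p_k\ge1+ma_{ji}p_i\ge cd_k$, so (5) gives $1-f_{jk}\ge c/(1+\gamma_k)$. By (6) and (4),

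$$p_k\ge \frac{c\,w_k}{Z(1+\gamma_k)}.$$

By (7), $f_{ji}\le C/d_k$. Thus $mp_i\le Cd_j/d_k\le C(1+\gamma_k)$, and so $d_k\le C(1+\gamma_k)$. Substituting both bounds in $\gamma_k=ma_{kk}p_k/d_k$ proves (c). ∎

For pilots with two locations we need finer estimates.

**Lemma 5.** (a) If $I=\{1,2\}$ and $w_1>0$, then $\gamma_1\le C+Cm(1-w_2/w_1)^+$.

(b) Suppose every pilot has at most two locations. Let $\Delta_I$ be the margin of the heaviest location $k$ of $I$, and suppose $\Delta_I\ge\epsilon w_k$ for every $I$. If $m\epsilon\ge C$, then $Z\le2\sum_I\Delta_I$.

*Proof.* For $I=\{1,2\}$, equations (3), (6) and (7) give

$$\pi_1p_1=\Delta_1+\frac{w_2\nu_2}{d_2},\qquad\frac{w_1\nu_1}{d_1}=\Delta_1+\pi_2p_2.\tag{8}$$

(a) If $w_1\le w_2/2$, use Lemma 4(a). Otherwise let $t=p_2/p_1$. When $t\le1$ we have $d_1\le Cd_2$, so (4) and (8) give

$$\frac{w_1}{d_1}\le\Delta_1^++Ct\,\pi_1p_1\le\Delta_1^++Ct\Big(\Delta_1^++\frac{w_1}{d_1}\Big).$$

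Hence there is a constant $t_0>0$ such that $t\le t_0$ implies $w_1/d_1\le3\Delta_1^+$, and then $\gamma_1\le Cm\Delta_1^+/w_1$. If $t>t_0$, then $\gamma_1\le a_{11}/(a_{12}t_0)$.

(b) A pilot with at most one positive weight contributes at most $\Delta_I$ to $Z$. Now let $w_1>w_2>0$. By Lemma 4(b),

$$\frac{w_2}{d_2}\le\frac{w_1}{ma_{21}p_1}\le\frac{CZ}{m\epsilon},\qquad p_2\le\frac{d_1}{ma_{12}}\le\frac C{m\epsilon}.$$

By (8) and (4), $w_1/d_1\le\Delta_I+CZ/(m\epsilon)$. Summing over the pilots gives $Z\le\sum_I\Delta_I+CZ/(m\epsilon)$. ∎

### B. Two stability criteria

The first criterion is a piecewise linear test of the kind used by Down and Meyn [9], adapted to delayed weights.

**Lemma 6.** Let $L_1,\dots,L_N$ be linear forms, let $\Psi=\max_iL_i$, and suppose $\Psi(x)\ge\epsilon|x|$ for all $x\ge0$, with $\epsilon>0$. Suppose that for every state $y\neq0$ and every $i$ with $L_i(y)\ge\Psi(y)/3$, there is a location $k$ with $y_k\ge\epsilon|y|$ such that

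$$L_i(\lambda-R')\le-\epsilon\quad\text{whenever }0\le R'\le R(y)\text{ and }R'_k=R_k(y).$$

Then the network is stable.

The second criterion is designed for discontinuous weights. The backlog may have to pass through a corner between quantization cells, where several counts must cross their thresholds together. A fluid limit does not record such crossings.

Fix a pilot $I$ and numbers $r,r'\ge0$. Let $\mathcal F$ consist of the singletons of $I$ and possibly of $I$ itself. Call $\{k\}$ *slow* in state $x$ if $R_k(x)\le r$, and call $I$ slow if $R_I(x)\le r'$.

**Lemma 7.** Assume $\lambda_k>r$ for all $k\in I$ and, if $I\in\mathcal F$, that $\lambda_I>|I|r+r'$. Suppose there is $\epsilon>0$ and, for all large integers $s$ and all $J\in\mathcal F$, there are numbers $\ell_J(s)\le z_J(s)\le h_J(s)$, with $z_J(s)$ an integer, such that:

- (C1) $z_J(s+1)\le z_J(s)+1$;
- (C2) $\ell_J(s)\ge\epsilon s$ and $h_J(s)-\ell_J(s)\ge\epsilon s$;
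- (C3) $J$ is slow in every state $x$ with $x_J\le h_J(s)$ and $x_{J'}\ge\ell_{J'}(s)$ for all $J'\in\mathcal F$.

Then $I$ collapses.

In both lemmas $\epsilon$ may depend on $M$. Unless stated otherwise, we apply Lemma 7 with singletons only.

## IV. Distributed Implementation with Rounded Counts

### A. The threshold for separate quantizers

Let

$$S_n(\beta)=\sum_{i=1}^{n-1}\beta^{-i/n}.$$

For $n\ge3$, let $\beta_n>1$ be the root of $S_n(\beta)=1$, and put $\beta_1=\beta_2=1$. Then $\beta_3^{1/3}$ is the golden ratio, so $\beta_3=2+\sqrt5$. Also $\beta_4\approx11.44$, $\beta_5\approx26.61$ and $\beta_n\sim2^n$.

**Theorem 8.** (i) Suppose every pilot $I$ is staggered with a step $\beta_I>\beta_{|I|}$. Then the network is stable whenever $\lambda_I\le\log m-C$ for all $I$. Any pilot with $|I|\ge3$ may instead use $\beta_I=\beta_{|I|}$, if its condition is replaced by $\lambda_I\le\frac13\log m-C$.

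(ii) Let $|I|=n\ge3$ and $\beta<\beta_n$. Suppose the locations of $I$ use arbitrary codebooks of step at most $\beta$. Then $I$ collapses whenever $\lambda_k\ge C$ for all $k\in I$. The constant does not depend on the codebooks or on the reports of the other pilots.

*Proof of (i).* We apply Lemma 6 to the forms $x\mapsto x_I$. Suppose $y_I\ge\Psi(y)/3>0$. Let $n=|I|$ and let $k$ be the heaviest location of $I$. Then

$$y_k\ge w_k\ge\frac{y_I}{n\beta_I}\ge c|y|\ge cZ.$$

The other nonzero weights on $I$ are $w_kb^{-e}$, where $b=\beta_I^{1/n}$ and the exponents $e$ are distinct positive integers. Hence $\sigma_k\le S_n(\beta_I)w_k$. If $\beta_I>\beta_n$, then $\Delta_k\ge cw_k$, and Lemma 4(b) gives $R_k\ge\log m-C$.

Now let $\beta_I=\beta_n$ with $n\ge3$, so that $b<2$ and $\Delta_k\ge0$. If the exponents 1 and 2 both occur, Lemma 4(c) gives $R_k\ge\frac13\log m-C$. Otherwise $\sigma_k\le(1-b^{-2}+b^{-n})w_k$, and Lemma 4(b) applies again.

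In every case the load condition, with $C$ large enough, gives $\lambda_I-R_k\le-1$. ∎

*Proof of (ii).* Fix $b\in(\beta,\beta_n)$ and put $S=S_n(b)>1$. For all large integers $y$ and all $k\in I$,

$$q_k(y+1)\le y+1\le b\,q_k(y).\tag{9}$$

Call an integer vector $z=(z_k)_{k\in I}$ *balanced* if

$$(1+S)\,q_k(z_k)\le\sum_{j\in I}q_j(z_j)\quad\text{for all }k\in I.\tag{10}$$

We construct an infinite increasing path of balanced vectors.

*One step.* Given $z$ with large coordinates, put $v_k=q_k(z_k+1)$, and number the locations so that $v_1\le\dots\le v_n$. Choose $i$ minimizing $v_ib^{-i/n}$, so that $v_j\ge v_ib^{(j-i)/n}$ for all $j$. Let $z'$ be obtained by adding 1 to every coordinate $k$ with $v_k\le v_i$. By (9),

$$\sum_jq_j(z'_j)\ge\sum_{j\le i}v_j+\frac1b\sum_{j>i}v_j\ge v_i\Big(1+\sum_{j<i}b^{-(i-j)/n}+\sum_{j>i}b^{-(n+i-j)/n}\Big)=(1+S)v_i .$$

The last equality holds because the integers $i-j$ and $n+i-j$ in the two sums together run through $1,\dots,n-1$.

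Thus every raised coordinate satisfies (10) at $z'$. The other coordinates keep their weights, and the total weight does not decrease. They therefore satisfy (10) at $z'$ if $z$ was balanced. They also satisfy it if $\max_kq_k(z_k)\le v_1$.

*The path.* Take $y$ large, and let $z_k$ be the largest integer with $q_k(z_k)\le y$. Then $\max_kq_k(z_k)\le y<v_1$, so one step produces a balanced vector $z(0)$. Repeating the step gives balanced vectors $z(s)$ that satisfy (C1).

At every step, a location with the smallest $v_k$ is raised. During the first $s$ steps, some location $k$ plays this role at least $s/n$ times. On the last such occasion $z_k+1\ge s/n$, so (9) gives $\min_jv_j=v_k\ge s/(nb)$. By (9) again, and since the path increases,

$$q_j(z_j(s))\ge\frac{s}{nb^2}\quad\text{for all }j\in I.$$

*The corridor.* Put $\ell_k=q_k(z_k(s))$ and $h_k=\max\{z_k(s),\sqrt S\,\ell_k\}$. Then (C2) holds. Suppose $x_j\ge\ell_j$ for all $j\in I$ and $x_k\le h_k$. Since each $\ell_j$ is a codeword, $w_j\ge\ell_j$. Also $w_k\le\sqrt S\,\ell_k$. By (10),

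$$\sigma_k\ge S\ell_k\ge\sqrt S\,w_k.$$

Lemma 4(a) gives $\gamma_k\le C/(\sqrt S-1)$. So (C3) holds with $r$ independent of $M$, and Lemma 7 applies. ∎

### B. Common codebooks and joint encoding

The next theorem shows that staggering is needed. It also shows that the exponential size of $\beta_n$ comes from quantizing each count separately.

**Theorem 9.** Let $|I|=n$.

(i) If $n\ge2$ and all locations of $I$ use the same codebook, of any finite step, then $I$ collapses whenever $\lambda_k\ge C$ for all $k\in I$.

(ii) If $n\ge3$, the same conclusion holds for every reporting rule with distortion at most $\beta<n-1$ on $I$.

(iii) Suppose that each pilot $I$ reports one of its largest counts exactly and divides its other counts by $\beta_I>\max\{1,|I|-1\}$. This rule has distortion $\beta_I$ on a shared pilot, and the network is stable whenever $\lambda_I\le\log m-C$ for all $I$.

*Proof.* (i) Take $z_k=s$, $\ell_k=q(s)$ and $h_k=\max\{s,(1+\frac1{2m})q(s)\}$. In the states of (C3), $w_k\le(1+\frac1{2m})w_j$ for all $j\in I$. Hence $\gamma_k\le C$, by Lemma 4(a) if $n\ge3$ and by Lemma 5(a) if $n=2$. Lemma 7 applies.

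(ii) Choose $\eta>0$ with $(1+\eta)^3\beta\le n-1$. Take $\ell_k=z_k=s$ and $h_k=(1+\eta)s$. For large $s$, the states of (C3) satisfy $w_k\le(1+\eta)^2\beta w_j$ for all $j\in I$. Hence $\sigma_k\ge(1+\eta)w_k$, and Lemmas 4(a) and 7 apply.

(iii) The heaviest location has $w_k=y_k\ge y_I/|I|$ and $\Delta_k\ge(1-(|I|-1)/\beta_I)w_k$. The proof of Theorem 8(i) applies unchanged. ∎

### C. Pilots shared by two locations

**Theorem 10.** Let $0\le\delta\le1$. The constants below do not depend on $\delta$.

(i) Suppose $\delta>0$ and every pilot has at most two locations and is staggered with step $1+\delta$. Then the network is stable whenever $\lambda_I\le\log(m\delta)-C$ for all $I$.

(ii) Let $|I|=2$, and consider any reporting rule with distortion at most $1+\delta$ on $I$. Then $I$ collapses whenever both its loads are at least $C$ and $\lambda_I\ge\log(1+m\delta)+C$.

*Proof.* (i) Since $\lambda_I\ge0$, the load condition forces $m\delta\ge2^C$. On each pilot the heaviest location $j$ has

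$$\Delta_I\ge\big(1-(1+\delta)^{-1/2}\big)w_j\ge\delta w_j/4.$$

So Lemma 5(b) applies.

We use Lemma 6 with the forms $x_j-x_k$, $x_k-x_j$ and $6\delta x_I$ for each pilot $I=\{j,k\}$, and the form $x_j$ for each pilot $\{j\}$. Then $\Psi(y)\ge c\delta|y|$. Since $0\le y_k-w_k\le\delta y_k$, every pair satisfies

$$|(w_j-w_k)-(y_j-y_k)|\le\delta y_I\le\Psi(y)/6.$$

Hence $\Delta_I\le\frac76\Psi(y)$ for all $I$, and $Z\le C\Psi(y)$.

Suppose one of the forms of $I$ is at least $\Psi(y)/3$. There are three cases.

- If the form is $y_j-y_k$, then $j$ is the heavier location and $\Delta_I\ge\Psi/6$.
- If it is $6\delta y_I$, the heavier location $j$ has $w_j\ge y_I/4$, so $\Delta_I\ge\delta y_I/16\ge\Psi/288$.
- If $I=\{j\}$, then $\Delta_I=w_j\ge\Psi/6$.

In each case $y_j\ge\Delta_I\ge c\delta|y|$, and Lemma 4(b) gives

$$\gamma_j\ge c\,m\,\frac{\Delta_I}{w_j}\,\frac{\Delta_I}{Z}\ge c\,m\delta.$$

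The lighter location, if there is one, has rate at most $C$ by Lemma 5(a). Let $R'$ be as in Lemma 6, with $R'_j=R_j(y)$. The form, evaluated at $\lambda-R'$, is then at most $\lambda_I-\log(m\delta)+C$, multiplied by $6\delta$ in the second case. Taking the constant in the load condition large enough makes this at most $-\delta$.

(ii) Let $I=\{1,2\}$ and $\kappa=1+\delta+1/m\le3$. For large counts, $w_1/w_2\le\kappa x_1/x_2$, and symmetrically. We apply Lemma 7 with $\mathcal F=\{\{1\},\{2\},I\}$ and

$$\ell_1=\ell_2=\frac s{12},\qquad \ell_I=\frac{\kappa(1+\kappa)s}{12},\qquad h_J=\kappa\ell_J,\qquad z_J=\lceil\ell_J\rceil.$$

Conditions (C1) and (C2) hold. If $x_1\le h_1$ and $x_I\ge\ell_I$, then $x_2\ge\kappa x_1$. Hence $w_1\le w_2$, and $\gamma_1\le C$ by Lemma 5(a). The same holds for location 2.

If $x_I\le h_I$ and $x_1,x_2\ge s/12$, the ratio of the larger weight to the smaller is at most

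$$\kappa\big(\kappa^2(1+\kappa)-1\big)\le1+C(\kappa-1).$$

By Lemma 5(a), one SINR is then at most $C$ and the other is at most $C(1+m\delta)$. So (C3) holds with $r=C$ and $r'=\log(1+m\delta)+C$. ∎

**Corollary 11.** With exact counts, or counts with bounded errors, any pilot $I$ with $|I|\ge2$ collapses whenever $\lambda_k\ge C$ for all $k\in I$.

*Proof.* The distortion is 1. Use Theorem 9(ii) if $|I|\ge3$, and Theorem 10(ii) with $\delta=0$ if $|I|=2$. ∎

For large $M$, Theorem 8(i) stabilizes the load vector with all entries equal to this constant. The two stability theorems of [1] are stated for every load that some policy can stabilize. In that generality they therefore fail for large $M$ whenever a pilot is shared. Their proofs concern loads strictly inside the fixed-power rate region, and that conclusion is unaffected.

## V. Numerical Results

The following values are proved bounds, not simulations. Take three cells with one location each, placed at their common corner and sharing one pilot. Let $P_l=1$, $\tau\rho=1$, and let all gains equal 10. Then $\theta_{kj}=\theta=10$ and $a_{kj}=a=100/31$.

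By symmetry, the first bound in (5) holds with $C=1$. Hence $\gamma_k\le w_k/(\sigma_k-w_k)$ when $\sigma_k>w_k$. Letting $\eta\to0$ in the proof of Theorem 9(ii) shows that exact counts lead to collapse as soon as every $\lambda_k>1$.

Now stagger the pilot with step $4^3$, so that the nonzero weights are distinct powers of 4. The heaviest location $k$ has $\sigma_k\le\frac5{16}w_k$. It has the largest power, since otherwise exchanging two powers would improve (1). Some base station transmits at full power, since otherwise all powers could be scaled up. Thus $p_k=1$.

By (2), $w_j\ge w_k(\theta+ma)p_j/d_k$ for $j\ne k$. Summing over $j$ gives $d_k\le\frac{16}{11}(1+\theta)=16$. By Lemma 6, the network is stable when its total load is below $\log(1+ma/16)$. For equal loads this gives:

| $M$ | Exact counts: collapse if total load exceeds | Rounded counts: stable if total load is below |
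|---|---|---|
| 100 | 3 | 4.38 |
| 200 | 3 | 5.36 |
| 400 | 3 | 6.34 |

## VI. Conclusion

Weighted log-SINR power control gives the array gain to a location that holds a majority of the weight on its pilot. Under constant load above a fixed level, accurate counts let the backlog grow along states in which no location has a clear majority. Coarse staggered codebooks remove all such states. For $n\ge3$ separately rounded counts, this requires a step of at least $\beta_n$, and any larger step is optimal up to an additive constant. We have not determined the coefficient of $\log M$ at $\beta=\beta_n$, which lies between $\frac13$ and 1, nor how the constants grow with the network.

## Appendix

### A. Proof of Lemma 6

Start a slot in state $x$, and let $\xi$ be the increment over the slot. The number of jumps is dominated by a Poisson variable whose mean does not depend on $x$. Let $R'(t)$ be the vector of actual departure intensities. Then

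$$\mathbb EL_i(\xi)=\mathbb E\int_0^DL_i(\lambda-R'(t))\,dt,$$

and the integrand is bounded. In particular $\mathbb EL_i(\xi)\le B$ for some constant $B>0$.

Suppose $L_i(x)\ge\Psi(x)/2$. With probability tending to 1 as $|x|\to\infty$, the process stays within $\sqrt{|x|}$ of $x$ during the slot. On this event, for large $|x|$, the weights always come from a state $y$ with $L_i(y)\ge\Psi(y)/3$, and the associated location $k$ is never empty. The integrand is then at most $-\epsilon$. Hence $\mathbb EL_i(\xi)\le-\epsilon D/2$ for large $|x|$.

Let $V=\sum_i(L_i^+)^\alpha$, with $\alpha\ge2$. By Taylor's formula,

$$\mathbb EV(x+\xi)-V(x)\le\alpha\Psi(x)^{\alpha-1}\Big(-\frac{\epsilon D}2+N2^{1-\alpha}B\Big)+O(|x|^{\alpha-2}).$$

Choose $\alpha$ so that the bracket is negative. The drift is then at most $B'-\epsilon'|x|$ in every state, for some $B',\epsilon'>0$. Summing over slots bounds the time average of $\mathbb E|X|$ at slot boundaries. The mean change within a slot is bounded, so the network is stable. ∎

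### B. Proof of Lemma 7

The proof uses the usual regeneration times of a random walk with positive drift.

*Clocks.* We drive the locations of $I$ by independent Poisson clocks. Location $k$ has an arrival clock of rate $\lambda_k$. It also has a private departure clock of rate $r$, which is thinned to supply the intensity $\min(R_k,r)$. The remaining departure intensity on $I$ is supplied by thinning two common clocks. The first has rate $r'$ and is used up before the second, whose rate is a sufficiently large constant.

While the weights come from a state in which $\{k\}$ is slow, only its private clock can remove a user from $k$. While they come from a state in which $I$ is slow, only the private clocks and the first common clock can remove users from $I$.

For $J\in\mathcal F$, let $\xi_J(v)$ be the number of arrivals to $J$ in slot $v$, minus the number of rings of the departure clocks just listed for $J$. Let $e(v)$ count the rings of all departure clocks of $I$ in slot $v$. These vectors are i.i.d. in $v$, and $\mathbb E\xi_J>0$. Extend them to $v\in\mathbb Z$, and write $\xi_J[u,v)=\sum_{u\le t<v}\xi_J(t)$.

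*Good slots.* Call $u$ good if, for every $J\in\mathcal F$:

- (G1) $\xi_J[v,u)\ge1$ and $\xi_J[v+1,u)\ge e(v)$ for all $v<u$;
- (G2) $\xi_J[u,v)\ge e(v)$ for all $v\ge u$.

Condition on all slots other than $u-1$ and $u$. By the strong law, the partial sums grow linearly in both directions, while $e(v)=o(|v|)$. So $u$ is good if no departure clock rings in these two slots and every location receives enough arrivals in each. Hence $u$ is good with positive probability.

Let $0\le u_1<u_2<\cdots$ be the good slots, and put $u_0=0$. By the ergodic theorem, $u_i/i$ converges almost surely to a finite positive constant. Therefore

$$E_i:=\sum_{u_i\le v<u_{i+1}}e(v)=o(i).$$

Choose $s_0$ so large that (C1)–(C3) hold for $s\ge s_0$ and that, with probability at least $1/2$, $E_i\le\epsilon(s_0+i)$ for all $i\ge0$. We work on this event, and start from a state with $X_J(0)\ge z_J(s_0+1)+\epsilon s_0$ for all $J$.

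*Induction.* We prove that $X_J(u_iD)\ge z_J(s_0+i)$ for all $J$ and all $i\ge1$. This holds for $i=1$. Assume it for $i$, and let $\ell,z,h$ be evaluated at $s=s_0+i$.

First we show that $X_J\ge\ell_J$ for all $J$ throughout $[u_iD,u_{i+1}D]$. Suppose the first violation concerns $J$ and occurs at time $t$, in slot $v$. If $X_J$ exceeded $h_J$ earlier in this interval, then $X_J(t)>h_J-E_i\ge\ell_J$ by (C2). Otherwise, by (C3), $J$ was slow in all the states from which the weights were computed. Then (G2) gives

$$X_J(t)\ge z_J+\xi_J[u_i,v)-e(v)\ge\ell_J.$$

Both cases contradict the violation.

Next fix $J$. If $X_J$ does not exceed $h_J$ in slots $u_i,\dots,u_{i+1}-1$, then $J$ is slow throughout, and (G1) gives $X_J(u_{i+1}D)\ge z_J+1$. Otherwise, let $v$ be the last of these slots in which it does. At some time in that slot $X_J\ge z_J+1$, and $J$ is slow in the remaining slots. By (G1),

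$$X_J(u_{i+1}D)\ge z_J+1-e(v)+\xi_J[v+1,u_{i+1})\ge z_J+1.$$

With (C1), this completes the induction. It also shows that $X_k\ge\epsilon(s_0+i)$ on $[u_iD,u_{i+1}D]$ for every $k\in I$, which is linear growth.

*Probability one.* From any state, the required starting condition holds after one slot with probability bounded away from zero, since it suffices to have enough arrivals and no departure rings. So the probability of linear growth is bounded away from zero uniformly in the initial state. This event is shift-invariant, and the process is Markov at slot boundaries. By Lévy's zero–one law, its probability is 1. ∎
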